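# Sharp Smoothness Thresholds for Semiparametric Efficiency in Nested Markov Models with Positive Hölder Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional independences and Verma constraints lower the semiparametric efficiency bound of a causal graphical model. With continuous variables, however, no estimator need attain the lower value. We determine how much smoothness is required, for every acyclic directed mixed graph $\mathcal G$. Each variable may be finite or cube-valued, the joint density is bounded away from zero and lies in a Hölder ball of order $s$, and efficiency is required uniformly over the ball. We define an explicit graph parameter $w(\mathcal G)$ and prove that all means of bounded functions can be estimated efficiently if and only if $s>w(\mathcal G)/4$. Above this threshold, every uniformly asymptotically linear estimator whose influence function varies continuously with the law can be made efficient. At or below it, efficiency fails for some mean near every smooth positive law in the model. A second parameter gives the exact threshold for the class of all identified causal effects, with continuous treatments averaged against bounded densities. Both parameters measure the dimension shared by two kernels, which can be arbitrarily smaller than the dimension of either kernel.

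**Keywords:** nested Markov models; Verma constraints; semiparametric efficiency; higher-order U-statistics; minimax lower bounds.

## 1 Introduction

The observed distribution of a causal model with hidden variables obeys conditional independences, together with further restrictions that appear only after reweighting. The latter are called Verma constraints. The nested Markov model of an acyclic directed mixed graph (ADMG) collects both kinds (Tian and Pearl, 2002; Evans, 2018; Richardson et al., 2023). Each restriction shrinks the tangent space and may therefore reduce the variance with which a parameter can be estimated.

Recent work has computed this reduction in increasing generality. Rotnitzky and Smucler (2020) treat graphs without hidden variables, and Bhattacharya, Nabi and Shpitser (2022) treat a class of ADMGs whose constraints are ordinary independences. Phung and Shpitser (2026) study general collections of such independences. Nabi, Guo and Liu (2026) derive the orthocomplement of the tangent space under one Verma constraint, and propose estimators that project onto finitely many of its directions. Wei (2026) obtains efficient estimators for every ADMG when all variables are finite.

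With continuous variables, computing the bound leaves open whether it can be attained. A constraint involves unknown weights and regressions, and the bias from estimating them can outweigh the variance saved. Information bounds are known to be unattainable in some infinite-dimensional models (Ritov and Bickel, 1990; Robins and Ritov, 1997). First-order analyses avoid the issue by assuming nuisance rates such as $o(n^{-1/4})$ (Jung, Tian and Bareinboim, 2021). For a function of $d$ arguments, that rate needs Hölder smoothness $s>d/2$. Higher-order methods reach the sharp threshold $d/4$ for integral functionals of a density (Bickel and Ritov, 1988; Birgé and Massart, 1995; Kerkyacharian and Picard, 1996) and for covariate adjustment (Robins et al., 2008, 2009, 2017).

Those sharp results concern nuisance functions of one common argument. A graph has many kernels on overlapping sets of variables, which creates two difficulties. It is unclear which dimension should replace $d$. Moreover, the usual fixing formulas contain high-dimensional ratios, of which some are essential and others cancel.

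### Contributions and organization

We resolve both difficulties for positive Hölder densities on products of cubes and finite sets.

(i) We assign a *width* $t$ to any functional built from a density by integration, multiplication and division. The functional has a root-$n$, asymptotically linear estimator whenever $s>t/4$, whatever the total dimension (Theorem 1).

(ii) For every ADMG, we construct constraints of width at most $w(\mathcal G)$ whose gradients span the orthocomplement of the tangent space (Proposition 1).

(iii) We prove that $s>w(\mathcal G)/4$ is necessary and sufficient for all means to have uniformly efficient estimators (Theorem 2).

(iv) We find the corresponding threshold for the class of all identified causal effects (Theorem 3).

The thresholds are exact for these classes of parameters. An individual parameter may need less smoothness.

Section 2 gives background, Sections 3 and 4 state the results, and Section 5 works through examples. Section 6 concludes. All proofs are in the supplementary materials.

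## 2 Review of Background Concepts

### 2.1 Nested Markov models

Let $\mathcal G$ be an ADMG with vertex set $V$ and a fixed topological order. Each $X_v$ takes values either in $[0,1]^{d_v}$ with $d_v\ge1$, or in a finite set with at least two points, in which case $d_v=0$. Put $d(A)=\sum_{v\in A}d_v$ and assume $d(V)\ge1$.

Densities and integrals are taken with respect to the product $\mu$ of the uniform probability measures. The operator $E_U$ integrates out $x_U$. *Smooth* means infinitely differentiable in the continuous coordinates, up to the boundary.

For $R\subseteq V$, let $\mathrm{pa}(R)$ be the set of parents of vertices in $R$. The *family* and the *sterile part* of $R$ are
$$\mathrm{fa}(R)=R\cup \mathrm{pa}(R),\qquad \mathrm{st}(R)=R\setminus \mathrm{pa}(R).$$
A nonempty set is *connected* if the bidirected edges inside it connect it. The maximal connected subsets of $R$ are its *districts*.

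A vertex $v\in R$ is *fixable* in $R$ if no directed path inside $R$ leads from $v$ to another vertex of its district. A set is *reachable* if it arises from $V$ by successively deleting fixable vertices. It is *intrinsic* if it is also connected. Sterile vertices are always fixable. Any union of districts of a reachable set is reachable, as one sees by deleting the other vertices in reverse topological order.

Suppose each intrinsic set $S$ carries a positive continuous function $q_S(x_{\mathrm{fa}(S)})$. Whenever all districts of $R$ are intrinsic, let $q_R$ be the product of $q_D$ over these districts $D$, with $q_\emptyset=1$. A positive continuous density $p$ belongs to the nested Markov model $\mathcal P_{\mathcal G}$ if such kernels exist with $p=q_V$ and
$$E_u\,q_R=q_{R\setminus u}\qquad\text{for all reachable }R\text{ and all }u\in\mathrm{st}(R).\tag{1}$$
This is the recursive form of the nested factorization (Evans and Richardson, 2019; Richardson et al., 2023). Fixing a vertex $v$ with district $D$ divides $q_R$ by $q_D/q_{D\setminus v}$ and produces $q_{R\setminus v}$.

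### 2.2 Semiparametric efficiency

Write $s=l+\alpha$, with $l$ an integer and $0<\alpha\le1$. The norm $\|p\|_s$ is the maximum of the sup norms of the derivatives of order at most $l$ and the $\alpha$-Hölder constants of those of order $l$. For $B>1$, define
$$\mathcal H(s,B)=\{P:\|p\|_s\le B,\ p\ge 1/B\},\qquad \mathcal P_{\mathcal G}(s,B)=\mathcal P_{\mathcal G}\cap\mathcal H(s,B).$$

The tangent space $\Lambda_P\subseteq L^2_0(P)$ is the closed span of the scores of paths of $s$-Hölder densities in $\mathcal P_{\mathcal G}$ that are differentiable in sup norm. If a pathwise differentiable parameter $\psi$ has influence function $\varphi_P$, its efficient influence function is $\varphi^{\rm eff}_P=\Pi(\varphi_P\mid\Lambda_P)$. The variance of $\varphi_P^{\rm eff}$ is the efficiency bound.

Let $\mathbb P_n$ be the empirical measure of $n$ independent observations. An estimator $T_n$ is *uniformly linear* on a class $\mathcal P$, with influence function $\varphi_P$, if
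$$\sup_{P\in\mathcal P}P\big(\sqrt n\,|T_n-\psi(P)-\mathbb P_n\varphi_P|>\eta\big)\to0\qquad\text{for every }\eta>0.$$
We call $T_n$ *efficient* if this holds on $\mathcal P_{\mathcal G}(s,B)$ with $\varphi_P=\varphi_P^{\rm eff}$. Estimators may depend on $s$ and $B$.

## 3 Attainability of the Efficiency Bound

### 3.1 The constraint width of a graph

Write $[A,A']=\{C:A\subseteq C\subseteq A'\}$. A set $C$ is *parameterizing* if $C\in[\mathrm{st}(S),\mathrm{fa}(S)]$ for some connected $S$, which we call a *witness* for $C$. These are the parameterizing sets of Evans (2018).

We call a nonempty set $R$ *free* if every member of $[\mathrm{st}(R),\mathrm{fa}(R)]$ is parameterizing. Connected sets are free. The *overlap* of two sets is
$$\mathrm{ov}(S,S')=d\big(\mathrm{fa}(S)\cap\mathrm{fa}(S')\big).$$
The *constraint width* of $\mathcal G$ is
$$w(\mathcal G)=\max\big\{\mathrm{ov}(S,S'):\ S,S'\text{ connected},\ S\cup S'\text{ not free}\big\},\tag{2}$$
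where an empty maximum is zero.

The reason for this definition is as follows. Two kernels can oscillate together in the variables they share. Each oscillation averages to zero, but their product does not. When the union is not free, that product can look like a violation of the model, although the law satisfies every constraint.

### 3.2 Estimation of functionals of bounded width

A *formula* is an expression built from $p$ and the constant $1$ by the operations
$$Q\mapsto E_UQ,\qquad (Q_1,Q_2)\mapsto Q_1Q_2,\qquad Q\mapsto1/Q .$$
Each occurrence of $p$ is a *leaf*. The *exposed set* of a leaf in a subformula consists of the vertices that no operator $E_U$ between the leaf and the top of that subformula has integrated out. A formula has *width at most $t$* if:

- at each product $Q_1Q_2$, we have $d(A_1\cap A_2)\le t$ whenever $A_i$ is the exposed set of a leaf in $Q_i$;
- at each reciprocal $1/Q$, every leaf in $Q$ has an exposed set of dimension at most $t$.

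For example, $p(x,z)p(y,z)/p(z)$ has width $d_Z$, whatever the dimensions of $X$ and $Y$.

A *functional of width at most $t$* is a finite sum $F(p)=\sum_i\int\phi_i\,Q_i(p)$, where the $\phi_i$ are bounded and the $Q_i$ have width at most $t$. Its derivative has the form $F'(p)[h]=\int g^F_p h$ with $g_p^F$ bounded (Lemma 3). Put $\chi^F_P=g_p^F-\int g_p^Fp$.

**Theorem 1** (Root-$n$ estimation is governed by width). *Let $F$ have width at most $t$, and let $s>t/4$. Then $F(p)$ has an estimator that is uniformly linear on $\mathcal H(s,B)$, with influence function $\chi^F_P$.*

The proof is in Appendix S2.

**Remark 1** (*Origin of the estimator*). Expanding around a pilot and estimating the terms by U-statistics follows Birgé and Massart (1995), Kerkyacharian and Picard (1996) and Robins et al. (2008). The last two also truncate interactions between resolution levels. We bound the sum of the levels, as in the sparse grids of Smolyak (1963). The additional step is inequality (6), which shows that under this truncation pairwise overlaps control the variance at every order.

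### 3.3 Constraints of bounded width

**Proposition 1** (A spanning family for the orthocomplement). *For every ADMG there is a linear space $\mathcal C$ of functionals with the following properties. Each $F\in\mathcal C$ has width at most $w(\mathcal G)$, has smooth weights $\phi_i$, and vanishes on $\mathcal P_{\mathcal G}$. At every $P\in\mathcal P_{\mathcal G}$ with an $s$-Hölder density, $\{\chi_P^F:F\in\mathcal C\}$ is a dense subspace of $\Lambda_P^\perp$.*

The proof is in Appendix S3.

**Remark 2** (*Comparison with fixing weights*). The directions of Nabi, Guo and Liu (2026) come from inverse weighting by the kernels of fixed vertices. The construction here merges districts with large overlap, and shows that merging loses no constraint. The two families differ in general, and Proposition 1 makes no claim about the completeness of theirs.

### 3.4 The smoothness threshold

**Theorem 2** (Sharp threshold for efficiency). *Let $\mathcal G$ be any ADMG, and let $s>0$ and $B>1$.*

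*(a) Suppose $s>w(\mathcal G)/4$. Let $\psi$ be pathwise differentiable with an influence function $\varphi_P$ such that $p\mapsto\varphi_P$ is continuous from the sup norm to $L^2(\mu)$. If some estimator is uniformly linear on $\mathcal P_{\mathcal G}(s,B)$ with influence function $\varphi_P$, then $\psi$ has an efficient estimator.*

*(b) Suppose $s\le w(\mathcal G)/4$, and let $P_0\in\mathcal P_{\mathcal G}$ have a smooth density. Then there is a smooth $f$ such that $\psi(P)=\mathbb E_Pf(X)$ has efficiency bound zero at $P_0$, and yet the following holds. For each $\delta>0$ there are $c>0$ and sets $\mathcal N_n\subseteq\{P\in\mathcal P_{\mathcal G}:\|p-p_0\|_s\le\delta\}$ with $\sup_{\mathcal N_n}\|p-p_0\|_\infty\to0$ and*
$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{P\in\mathcal N_n}P\big(\sqrt n\,|T_n-\psi(P)|\ge c\big)\ge\tfrac13 .\tag{3}$$
*If $s<w(\mathcal G)/4$, then $c$ can be chosen independently of $\delta$.*

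*(c) All means of bounded functions have efficient estimators if and only if $s>w(\mathcal G)/4$.*

The proof is in Appendices S4 and S5.

**Remark 3** (*Failure is typical at or below the threshold*). Sample means are always root-$n$ consistent, so what fails in part (b) is the gain promised by the constraints. The failure is not confined to parameters with a zero bound. The functions $f$ whose means have efficient estimators form a linear space. If $f$ lies outside that space, so does $f_0+\tau f$, for any bounded $f_0$ and all but at most one $\tau$.

## 4 Extension to Identified Causal Effects

Let $R$ be the set of ancestors of an outcome $Y$ after the treatments $A$ are deleted from $\mathcal G$. The law of $Y(a)$ is identified if and only if every district of $R$ is intrinsic, and it is then a margin of $q_R$ (Richardson et al., 2023). We therefore call
$$\psi(P)=\int\phi\;q_R,\qquad \phi\text{ bounded, all districts of }R\text{ intrinsic},\tag{4}$$
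an *identified effect*.

This class contains every identified mean of a bounded function of $Y(a)$ for finite treatments. For continuous treatments it contains the averages of such means against bounded densities. Conversely, (4) is an average of interventional means when $V\setminus R$ is set externally.

The *causal width* of $\mathcal G$ is
$$w_{\rm do}(\mathcal G)=\max\big\{\mathrm{ov}(S,S'):\ S,S'\text{ intrinsic},\ S\cup S'\text{ not connected}\big\}.$$

**Theorem 3** (Sharp threshold for causal effects). *Let $s>0$ and $B>1$. For every ADMG we have $w(\mathcal G)\le w_{\rm do}(\mathcal G)$. All identified effects have efficient estimators if and only if $s>w_{\rm do}(\mathcal G)/4$. If $s\le w_{\rm do}(\mathcal G)/4$, then at every smooth $P_0\in\mathcal P_{\mathcal G}$ some finite sum of identified effects has efficiency bound zero and satisfies (3), with $\delta$, $c$ and $\mathcal N_n$ as in Theorem 2(b).*

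The proof is in Appendices S4 and S5.

## 5 Illustrative Examples

### 5.1 Directed graphs and bidirected graphs

In a directed acyclic graph, connected sets are singletons. If $u$ precedes $v$, the only possible witness for $\mathrm{fa}(\{u,v\})$ is $\{v\}$. Hence $\{u,v\}$ is free exactly when $\mathrm{fa}(u)\subseteq\mathrm{fa}(v)$. So $w$ is the largest overlap of two incomparable families, and $w_{\rm do}$ is the largest overlap of any two distinct families.

For a binary treatment with a $d$-dimensional observed confounder, this gives $w=0$ and $w_{\rm do}=d$, in agreement with Robins et al. (2009). In a purely bidirected graph both widths vanish, so every $s>0$ suffices.

### 5.2 The extended front-door and Napkin models

These are the two main examples of Nabi, Guo and Liu (2026).

The extended front-door graph has $Z\to A\to M\to Y$, $Z\to M$ and $A\leftrightarrow Y$, with a covariate $X$ pointing to every other vertex. The set $\{Z,Y\}$ is not parameterizing, so the union of $\{A,Y\}$ and $\{M\}$ is not free. Their families share every vertex except $Y$, and two disjoint sets cannot share more. Thus
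$$w=w_{\rm do}=d_X+d_Z+d_A+d_M .$$

The Napkin graph has $W\to Z\to A\to Y$ and $A\leftrightarrow W\leftrightarrow Y$. Again $\{Z,Y\}$ is not parameterizing. A pair of connected sets with disconnected union either includes $\{Z\}$ or equals $(\{A\},\{Y\})$. The pairs $(\{W,A,Y\},\{Z\})$ and $(\{A\},\{Y\})$ have unions that are not free. Thus
$$w=w_{\rm do}=\max(d_W+d_Z,\ d_A).$$

### 5.3 Large graphs of small width

Take scalar variables with $Z_j\to A_j\to M_j\to Y$ and $A_j\leftrightarrow Y$ for $j=1,\dots,r$. A pair of connected sets with disconnected union either includes some $\{Z_j\}$ or $\{M_j\}$, or has the form $(\{A_i\},\{A_j\})$. Its overlap is therefore at most 2. The pair $(\{A_1,Y\},\{M_1\})$ attains this value, and its union is not free because $\{Z_1,Y\}$ is not parameterizing.

Both thresholds thus equal $1/2$ for every $r$. The outcome regression has $3r$ arguments, and the usual $n^{-1/4}$ condition for an unrestricted regression of that dimension would ask for $s>3r/2$.

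Several kernels may be high-dimensional at once. Take scalar roots $U_{ij}$ for $1\le i<j\le r$, each pointing to the scalar variables $Y_i$ and $Y_j$. Every $Y_i$ has $r-1$ parents, but two families share at most one coordinate. Both thresholds equal $1/4$ for every $r\ge2$.

## 6 Concluding Remarks

For positive Hölder densities, the efficiency gains of a nested Markov model are all available exactly when the smoothness exceeds a quarter of the constraint width. The relevant dimension is the one that two kernels share.

The estimators establish attainability and are not designed for computation. They use $s$ and $B$, U-statistics of high order, and a diagonal argument. We have not determined the optimal variance below the threshold, the threshold of each individual effect, or the behaviour without positivity.

---

# Supplementary Materials

Throughout, $w=w(\mathcal G)$. A *block* is a free reachable set. Every intrinsic set is a block.

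## S1 Graphical Lemmas

**Lemma 1.** *Let $R$ be reachable.*

*(a) If $S$ is connected and $S\not\subseteq R$, then some $v\in S\setminus R$ has no directed path inside $R\cup S$ to another vertex of $S$. In particular, $v\in\mathrm{st}(S)$.*

*(b) If $S$ is a witness for some $C\in[\mathrm{st}(R),\mathrm{fa}(R)]$, then $\mathrm{st}(R)\subseteq S\subseteq R$.*

*(c) Let $R$ be a block and put $H=\mathrm{st}(R)$. Then $R$ has a district $D\supseteq H$ with $\mathrm{fa}(D)=\mathrm{fa}(R)$. If $S$ is intrinsic, $H\subseteq S\subseteq R$ and $u\in\mathrm{st}(S)\setminus H$, then $S\setminus u$ has a district $D\supseteq H$ with $\mathrm{fa}(D)=\mathrm{fa}(S\setminus u)=\mathrm{fa}(S)\setminus u$.*

*Proof.* (a) Take the first vertex of $S$ deleted on the way from $V$ to $R$. It is fixable in a set that contains $R\cup S$.

(b) A sterile vertex of $R\cup S$ is sterile in $R$ or in $S$, so it lies in $C\subseteq\mathrm{fa}(R)\cap\mathrm{fa}(S)$. It is a parent of neither set, so it lies in $R\cap S$. Every vertex of $S\setminus R$ therefore has a directed path inside $R\cup S$ to another vertex of $S$. By (a), $S\subseteq R$. Then $R\cup S=R$, and the first observation gives $\mathrm{st}(R)\subseteq S$.

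(c) For the first claim, apply (b) to a witness for $\mathrm{fa}(R)$ and take the district containing it.

For the second, let $S'$ be a witness for $C=\mathrm{fa}(S)\setminus u\in[H,\mathrm{fa}(R)]$. By (b), $H\subseteq S'$, so $S\cup S'$ is connected. If $S'\not\subseteq S$, then (a), applied to the reachable set $S$, gives $v\in S'\setminus S$ that is sterile in $S\cup S'$. But $v\in\mathrm{st}(S')\subseteq\mathrm{fa}(S)$ makes $v$ a parent of $S$, a contradiction.

Hence $S'\subseteq S$. Also $u\notin S'$, since otherwise $u\in\mathrm{st}(S')\subseteq C$. The district $D$ of $S\setminus u$ containing $S'$ satisfies $C\subseteq\mathrm{fa}(D)\subseteq\mathrm{fa}(S\setminus u)\subseteq C$. ∎

A *decomposition tree* has nodes labelled by reachable sets, with root $V$. Each node $R$ is partitioned into blocks that are unions of its districts. Its children are the sets $K\setminus u$, one for each block $K$ of the partition and each $u\in\mathrm{st}(K)$. The empty set has the empty partition. A partition has *width at most $t$* if distinct blocks have overlap at most $t$. A tree has width at most $t$ if all its partitions do.

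**Lemma 2.** *The least width of a decomposition tree is $w$. If $w\ge1$, then some node $R_*$ can be reached from $V$ through partitions of width at most $w-1$ and has the following property. It contains disjoint blocks $K_1,K_2$, each a union of its districts, such that $\mathrm{ov}(K_1,K_2)\ge w$ and $K_1\cup K_2$ is not free.*

*Proof.* Consider the following procedure with tolerance $t$. At each node, start from the districts and repeatedly merge two parts whose overlap exceeds $t$. The procedure *fails* if it produces a part that is not free.

*It does not fail when $t=w$.* Let $K_1,K_2$ be two current parts, and put $O=\mathrm{fa}(K_1)\cap\mathrm{fa}(K_2)$. Suppose $d(O)>w$, and take $C\in[\mathrm{st}(K_1\cup K_2),\mathrm{fa}(K_1\cup K_2)]$.

The set $A_i=(C\cup O)\cap\mathrm{fa}(K_i)$ contains $\mathrm{st}(K_i)$. By Lemma 1(b) it has a witness $S_i\subseteq K_i$. Both $\mathrm{fa}(S_i)$ contain $O$, so $S_1\cup S_2$ is free by (2).

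Clearly $C\subseteq\mathrm{fa}(S_1\cup S_2)$. A vertex of $S_1$ that is sterile in $S_1\cup S_2$ lies in $A_1\subseteq C\cup O$. It cannot lie in $O\subseteq\mathrm{fa}(S_2)$, so it lies in $C$. By symmetry, $\mathrm{st}(S_1\cup S_2)\subseteq C$. Thus $C$ is parameterizing, and $K_1\cup K_2$ is free.

*No tree has width below $w$.* Suppose one does. Let $S,S'$ attain (2), and take a smallest node containing $S\cup S'$. Each of $S,S'$ lies in a single block. Their overlap forces this to be the same block $K$. By minimality, $\mathrm{st}(K)\subseteq S\cup S'$. Then
$$[\mathrm{st}(S\cup S'),\mathrm{fa}(S\cup S')]\subseteq[\mathrm{st}(K),\mathrm{fa}(K)],$$
so $S\cup S'$ is free, a contradiction.

The procedure must therefore fail when $t=w-1$. Its first failure supplies $R_*$, $K_1$ and $K_2$. ∎

The *district tree*, in which nothing is merged, has width at most $w_{\rm do}(\mathcal G)$. Hence $w\le w_{\rm do}(\mathcal G)$. By Lemma 1(a), an intrinsic set strictly inside an intrinsic set $S$ lies in $S\setminus u$ for some $u\in\mathrm{st}(S)$. So every intrinsic set is a block of some node of the district tree.

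## S2 Proof of Theorem 1

**Lemma 3.** *Let $Q$ be a formula of width at most $t$. On bounded functions bounded away from zero, $Q$ is infinitely differentiable in sup norm, and $Q'(p)$ extends to a bounded operator on $L^2(\mu)$. The $m$-th derivative of $\int\phi\,Q(p)$ in directions $h_1,\dots,h_m$ is a finite sum of terms*
$$\int W_p(z)\prod_{j=1}^m h_j(z_{I_j})\,dz,\qquad d(I_i\cap I_j)\le t\quad(i\ne j).\tag{5}$$
*Here $z$ consists of finitely many copies of the variables, each $I_j$ selects one copy of every variable, and $d(I_i\cap I_j)$ is the total dimension of the shared copies. On sets where $p$ and $1/p$ are uniformly bounded, $W_p$ is bounded and Lipschitz in $p$. It is smooth if $p$ and $\phi$ are.*

*Proof.* We show by induction that the derivatives of $Q(p)(x)$ have this form, with $x$ as one further, unintegrated copy. We also show that the part of $x$ selected by each $I_j$ is the exposed set of a leaf.

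The claim is clear for $Q=p$. The operator $E_U$ turns $x_U$ into integration variables and changes no intersection $I_i\cap I_j$. For a product or a reciprocal, use the Leibniz or chain rule, and give each resulting factor its own integration variables. Directions in different factors then share only exposed coordinates of $x$. The definition of width bounds their dimension by $t$.

Up to a constant, $W_p$ is a product of $\phi$, subformulas evaluated at $p$, and their reciprocals. This gives its stated properties. Finally, $Q'(p)$ is a sum of compositions of integrations and bounded multiplications. ∎

Taking $m=1$ shows that $g_p^F$ is bounded and Lipschitz in $p$. It is smooth when $p$ and the weights are.

**Step 1: the pilot.** Let $\Pi_k$ be the orthogonal projection onto functions that, for each value of the finite variables, are polynomials of degree at most $\lfloor s\rfloor$ on every dyadic cube of side $2^{-k}$. Its kernel is bounded by $C\kappa_k$, where
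$$\kappa_k(x,x')=\prod_{v:\,d_v>0}2^{kd_v}\,\mathbb 1\{x_v,x_v'\text{ lie in the same dyadic cube of side }2^{-k}\}.$$
Moreover $\|\Pi_kp-p\|_\infty\le C2^{-ks}$ on $\mathcal H(s,B)$. Put $\Delta_0=\Pi_0$ and $\Delta_k=\Pi_k-\Pi_{k-1}$.

Set aside $n_0=\lfloor\sqrt n\rfloor$ observations. Let $\hat p$ be the average of $\Pi_{k_0}(\cdot,X_i)$ over them, with $2^{k_0}\asymp n_0^{1/(2s+2d(V))}$. Bernstein's inequality and a union bound over cubes show that $h=p-\hat p$ satisfies $\|h\|_\infty\le C2^{-k_0s}$ with probability tending to one, uniformly in $P$.

We condition on such a pilot. Since $\Delta_k\hat p=0$ for $k>k_0$, there is $c>0$ with
$$\|h\|_\infty\le Cn^{-c},\qquad\|\Delta_kh\|_\infty\le C\min(n^{-c},2^{-ks}).$$

**Step 2: the estimator.** Expand $F(p)$ around $\hat p$ to a fixed order $m_0$ with $c(m_0+1)>1/2$. The remainder is $o(n^{-1/2})$. The constant term $F(\hat p)$ is known.

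Using the remaining observations, estimate the linear term by $\mathbb P_ng^F_{\hat p}-\int g^F_{\hat p}\,\hat p$. Its error is
$$(\mathbb P_n-P)g^F_{\hat p}=\mathbb P_n\chi_P^F+o_P(n^{-1/2}).$$

Since $s>t/4$, there is $a$ with $as>1/2$ and $at/2<1$. Choose an integer $L$ with $2^L\asymp n^a$. In each term (5) with $2\le m\le m_0$, substitute $h=\sum_k\Delta_kh$ and keep only the levels with $k_1+\dots+k_m\le L$. The discarded part is $O(L^m2^{-Ls})=o(n^{-1/2})$.

Estimate each retained term by averaging
$$H(X_1,\dots,X_m)=\int W_{\hat p}(z)\prod_{j=1}^m\big\{\Delta_{k_j}(z_{I_j},X_j)-\Delta_{k_j}\hat p(z_{I_j})\big\}\,dz$$
over ordered tuples of distinct observations. This U-statistic is unbiased. The estimator is the Taylor polynomial with these estimates inserted. It is set to zero unless $1/(2B)\le\hat p\le2B$.

**Step 3: the variance.** By the Hoeffding decomposition, the U-statistic has variance at most
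$$C\sum_{\emptyset\ne A\subseteq\{1,\dots,m\}}n^{-|A|}\,\mathbb E H_A^2,\qquad H_A=\mathbb E[H\mid X_j,\ j\in A].$$
In $H_A$, each factor with $j\notin A$ becomes $\Delta_{k_j}h=O(n^{-c})$. Each factor with $j\in A$ is at most $C(\kappa_{(k_j-1)\vee0}+\kappa_0)(z_{I_j},X_j)$ in absolute value.

If $|A|=1$, then $H_A=O(n^{-c})$ because $m\ge2$. If $|A|=r\ge2$, then after relabelling it suffices to bound the second moment of
$$\int\prod_{j=1}^r\kappa_{l_j}(z_{I_j},X_j)\,dz,\qquad l_1\ge\dots\ge l_r\ge0,\quad\sum_jl_j\le L .$$

Since $p\le B$, we may compute under $\mu$ at the cost of a constant. The integral then splits into independent factors, one for each copy of a variable.

Consider a copy of $v$ selected by the indices $j_1<\dots<j_b$. Dyadic cubes are nested, so its factor equals
$$\prod_{i=2}^b2^{l_{j_i}d_v}\,\mathbb 1\{X_{j_1,v},X_{j_i,v}\text{ lie in the same dyadic cube of side }2^{-l_{j_i}}\}.$$
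This has second moment $\prod_{i\ge2}2^{l_{j_i}d_v}$. The base-2 logarithm of the whole second moment is therefore
$$\sum_{j=1}^r l_j\,d\Big(I_j\cap\bigcup_{i<j}I_i\Big)\ \le\ t\sum_{j=1}^r(j-1)\,l_j\ \le\ \frac{t(r-1)}2\,L.\tag{6}$$
The last step is Chebyshev's sum inequality, since $j-1$ increases while $l_j$ decreases.

The contribution of $A$ to the variance is thus $O(n^{-1}n^{-(r-1)(1-at/2)})$. Only $O((\log n)^{m_0})$ terms are retained, so their total stochastic error is $o_P(n^{-1/2})$. Omitting the pilot observations changes $\mathbb P_n\chi_P^F$ by $o_P(n^{-1/2})$. All bounds are uniform on $\mathcal H(s,B)$. ∎

## S3 Proof of Proposition 1

### S3.1 Kernels as formulas

**Lemma 4.** *Suppose a node $R$ is reached from $V$ through partitions of width at most $t$. Then there is a formula $Q_R$ of width at most $t$ that equals $q_R$ on $\mathcal P_{\mathcal G}$.*

*Suppose the partition of $R$ also has width at most $t$. Then each of its blocks $K$ has a formula $Q_K$ that depends only on $x_{\mathrm{fa}(K)}$ and equals $q_K$ on $\mathcal P_{\mathcal G}$. The product $\prod_KQ_K$ has width at most $t$, and the formula at the child $K\setminus u$ is $E_uQ_K$.*

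*Proof.* Start with $Q_V=p$. By (1), it suffices to construct the $Q_K$ from $Q_R$.

For $v\in R$, let $R_v$ consist of the vertices of $R$ up to and including $v$. Proceed through $R$ in topological order. If $v$ lies in the block $K$, put $U=V\setminus\mathrm{fa}(K\cap R_v)$ and
$$Q_{K\cap R_v}=\frac{E_UQ_R}{E_U\prod_{K'\ne K}Q_{K'\cap R_v}} .$$
Each factor in the denominator has been defined earlier, or is indexed by the empty set and equals 1. The last vertex of $K$ yields $Q_K$.

On the model, (1) gives $E_{R\setminus R_v}q_R=\prod_{K'}q_{K'\cap R_v}$. Also $R\setminus R_v\subseteq U$. So the ratio equals $q_{K\cap R_v}$.

Every leaf of $Q_{K'\cap R_v}$ has its exposed set inside $\mathrm{fa}(K')$. Products across blocks therefore respect the width. After $E_U$, each leaf of the denominator has its exposed set inside some $\mathrm{fa}(K')\cap\mathrm{fa}(K)$, which has dimension at most $t$. So the reciprocal and the final product respect the width too. ∎

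Applied to the district tree, the lemma shows that the kernels $q_S$ are unique, as smooth as $p$, and continuous in $p$ for the sup norm. In particular, (1) passes to positive uniform limits. By the Arzelà–Ascoli theorem, $\mathcal P_{\mathcal G}(s,B)$ is compact in sup norm.

### S3.2 Local coordinates

The coordinates below adapt the Möbius parameterization of Evans and Richardson (2019). For a nonempty reachable $R$, let $Z_R$ be the space of square-integrable functions $h(x_{\mathrm{fa}(R)})$ with $E_uh=0$ for all $u\in\mathrm{st}(R)$.

Given continuous $\theta_S\in Z_S$ for every intrinsic $S$, define recursively
$$q_S=\theta_S+\sum_{\emptyset\ne U\subseteq\mathrm{st}(S)}(-1)^{|U|+1}q_{S\setminus U},\tag{7}$$
with $q_R$ the product over districts.

Then (1) holds, by induction on $|R|$. For intrinsic $R$, applying $E_u$ to (7) cancels the terms $U$ and $U\cup u$ in pairs and leaves $q_{R\setminus u}$. For other $R$, only the factor of the district of $u$ involves $x_u$. Conversely, any kernels satisfying (1) arise in this way, with $\theta_S=\prod_{u\in\mathrm{st}(S)}(\mathrm{Id}-E_u)q_S$.

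We record one consequence of (7).

(★) *Pointwise, $q_R$ is a polynomial in the $\theta_S$. Each monomial is a product over pairwise disjoint subsets $S$ of $R$.*

Fix $P\in\mathcal P_{\mathcal G}$. Let $J_R$ be the derivative of $\theta\mapsto q_R$ at $P$, extended to directions $\dot\theta\in\prod_SZ_S$. Let $T(R)$ be its range. The operator $J_R$ involves only the components with $S\subseteq R$, and
$$E_uJ_R=J_{R\setminus u}\quad(u\in\mathrm{st}(R)),\qquad J_R=\sum_Kq_{R\setminus K}J_K.\tag{8}$$
The sum is over any partition of $R$ into unions of districts. Thus $q_{R\setminus K}T(K)\subseteq T(R)$. By (7), $Z_S\subseteq T(S)$ for intrinsic $S$.

Call an operator *elementary* if it is a finite linear combination of compositions of the $E_u$ and of multiplications by kernels or their reciprocals.

**Lemma 5.** *Let $R$ be nonempty and reachable.*

*(a) Each $\dot\theta_S$ with $S\subseteq R$ is obtained from $J_R\dot\theta$ by an elementary operator. In particular, $T(R)$ is closed.*

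*(b) If $h(x_{\mathrm{fa}(R)})$ is square-integrable and $E_uh\in T(R\setminus u)$ for all $u\in\mathrm{st}(R)$, then $h\in T(R)+Z_R$.*

*Proof.* (a) Use induction on $|R|$. By (8), we can recover the components inside $R\setminus u$ for every sterile $u$.

If $R$ is intrinsic, Lemma 1(a) shows that this covers every $S\ne R$. The remaining component is $\dot\theta_R=\prod_{u\in\mathrm{st}(R)}(\mathrm{Id}-E_u)J_R\dot\theta$.

Otherwise, fix a sterile $u$ with district $D$. We have recovered $J_{D'}\dot\theta$ for all other districts $D'$. The second identity in (8) then gives $J_D\dot\theta$, and induction applies to $D$.

(b) List the sterile vertices as $u_1,u_2,\dots$, and suppose $E_{u_i}h=0$ for all $i<j$. Write $E_{u_j}h=J_{R\setminus u_j}\dot\theta$, with $\dot\theta_S=0$ unless $S\subseteq R\setminus u_j$.

For $i<j$ we have $J_{R\setminus\{u_i,u_j\}}\dot\theta=E_{u_j}E_{u_i}h=0$. By (a), $\dot\theta_S=0$ for all $S\subseteq R\setminus u_i$, so $E_{u_i}J_R\dot\theta=0$. Hence $h-J_R\dot\theta$ still satisfies the hypothesis, and $E_{u_i}$ annihilates it for all $i\le j$. Iterating ends in $Z_R$. ∎

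**Lemma 6.** *At every $P\in\mathcal P_{\mathcal G}$, a nonempty reachable set $R$ is free if and only if $Z_R\subseteq T(R)$.*

*Proof.* Put $H=\mathrm{st}(R)$. For reachable $R'$ with $H\subseteq R'\subseteq R$, let $Z^H_{R'}$ consist of the square-integrable functions of $x_{\mathrm{fa}(R')}$ annihilated by every $E_u$ with $u\in H$.

If $H$ lies in one district $D$ of $R'$, then $q_{R'\setminus D}$ does not involve $x_H$. Multiplication by it is then a bijection of $Z^H_{R'}$. If also $\mathrm{fa}(D)=\mathrm{fa}(R')$, it follows that
$$Z^H_D\subseteq T(D)\ \Longrightarrow\ Z^H_{R'}\subseteq T(R').\tag{9}$$

*Suppose $R$ is free.* We show by induction that $Z^H_S\subseteq T(S)$ for every intrinsic $S$ with $H\subseteq S\subseteq R$. Let $h\in Z_S^H$ and $u\in\mathrm{st}(S)$. If $u\in H$, then $E_uh=0$. Otherwise Lemma 1(c), the induction hypothesis and (9) give $E_uh\in Z^H_{S\setminus u}\subseteq T(S\setminus u)$.

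By Lemma 5(b), $h\in T(S)+Z_S=T(S)$. The first claim of Lemma 1(c), together with (9), now gives $Z_R\subseteq T(R)$.

*For the converse,* we show by induction on $R'$ that $Z^H_{R'}\subseteq T(R')$ makes every set in $[H,\mathrm{fa}(R')]$ parameterizing.

If $J_{R'}\dot\theta\in Z^H_{R'}$, then (8) and Lemma 5(a) force $\dot\theta_S=0$ for every $S\subseteq R'$ that does not contain $H$. Since $Z^H_{R'}\neq\{0\}$, the set $H$ lies in one district $D$, and $J_{R'}\dot\theta=q_{R'\setminus D}J_D\dot\theta$. Hence $Z^H_{R'}\subseteq T(D)$. Members of $T(D)$ depend only on $x_{\mathrm{fa}(D)}$, so $\mathrm{fa}(D)=\mathrm{fa}(R')$.

Take $u\in\mathrm{st}(D)\setminus H$. Applying $E_u$ shows that $T(D\setminus u)$ contains every member of $Z^H_D$ that does not involve $x_u$. Hence $\mathrm{fa}(D\setminus u)=\mathrm{fa}(D)\setminus u$, and by induction every set in $[H,\mathrm{fa}(D)\setminus u]$ is parameterizing. The remaining sets in $[H,\mathrm{fa}(D)]$ contain $\mathrm{st}(D)$, so $D$ is a witness for them. ∎

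### S3.3 The constraints

Take a decomposition tree of width $w$. At each node put $r_R=Q_R-\prod_KQ_K$, where an empty product is 1. Let $\mathcal C$ be spanned by the functionals $\int\phi\,r_R$ with $\phi$ smooth. By Lemma 4, they have width at most $w$ and vanish on the model. We claim that for $h\in L^2(\mu)$,
$$h\in T(V)\iff F'(p)[h]=0\ \text{ for all }F\in\mathcal C.\tag{10}$$

For smooth $\dot\theta$ and small $\tau$, the path $q_V(\theta+\tau\dot\theta)$ stays in the model. Smooth directions are dense, which proves the forward implication. The same argument shows that $Q_R'(p)$ maps $T(V)$ into $T(R)$ for every formula $Q_R$ of Lemma 4.

Conversely, suppose $r_R'(p)[h]=0$ at every node. We show from the leaves upward that $Q_R'(p)[h]\in T(R)$. At an empty node this derivative is zero.

For a block $K$ of any other node, $h_K=Q_K'(p)[h]$ depends only on $x_{\mathrm{fa}(K)}$. By induction, $E_uh_K\in T(K\setminus u)$ for all $u\in\mathrm{st}(K)$. Lemmas 5(b) and 6 give $h_K\in T(K)$. Therefore
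$$Q_R'(p)[h]=\sum_Kq_{R\setminus K}\,h_K\in T(R).$$
At the root this reads $h\in T(V)$, which proves (10).

The paths above show that $\{h/p:h\in T(V)\}\subseteq\Lambda_P$. By (10), the derivative of any path in the model lies in $T(V)$, so equality holds. Thus (10) says that $\Lambda_P$ is the orthocomplement of $\{\chi^F_P:F\in\mathcal C\}$ in $L_0^2(P)$. ∎

## S4 Proofs of the Upper Bounds

### S4.1 Proof of Theorem 2(a)

For $F\in\mathcal C$ we have $\chi_P^F\perp\Lambda_P$. With norms taken in $L^2(P)$, it follows that
$$e_F(P):=\|\varphi_P+\chi^F_P-\varphi_P^{\rm eff}\|^2=\|\varphi_P+\chi^F_P\|^2-\|\varphi^{\rm eff}_P\|^2 .$$
The first term on the right is continuous in $p$. The second satisfies
$$\|\varphi_P^{\rm eff}\|^2=\sup_{\dot\theta}\Big\{2\int\varphi_P\,J_V\dot\theta-\int(J_V\dot\theta)^2/p\Big\},$$
which is a supremum of continuous functions of $p$. So $e_F$ is upper semicontinuous.

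Fix an integer $j$. By Proposition 1, each $P\in\mathcal P_{\mathcal G}(s,B)$ has some $F$ with $e_F(P)<j^{-3}$, and this inequality persists nearby. By compactness, finitely many sup-norm balls cover the class, each with a functional $F_i$ satisfying $e_{F_i}<j^{-3}$ on the concentric ball of three times the radius.

Use a pilot based on $\lfloor\sqrt n\rfloor$ observations to select a ball whose double contains the pilot. With probability tending to one uniformly, such a ball exists and $e_{F_i}(P)<j^{-3}$.

On the remaining observations, add the estimator of $F_i$ from Theorem 1 to the given estimator of $\psi$. This is possible because $s>w/4$. Since $F_i(p)=0$, Chebyshev's inequality shows that the sum $T_n^{(j)}$ satisfies
$$\limsup_n\ \sup_{P\in\mathcal P_{\mathcal G}(s,B)}P\big(\sqrt n\,|T^{(j)}_n-\psi(P)-\mathbb P_n\varphi_P^{\rm eff}|>2/j\big)\le1/j .$$
Letting $j=j_n\to\infty$ slowly enough gives an efficient estimator. ∎

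Applying this to a sample mean proves sufficiency in Theorem 2(c).

### S4.2 Sufficiency in Theorem 3

Apply Lemma 4 to the district tree. Each intrinsic kernel $q_D$ has a formula of width at most $w_{\rm do}(\mathcal G)$, with exposed sets inside $\mathrm{fa}(D)$. Distinct districts of the set $R$ in (4) have overlap at most $w_{\rm do}(\mathcal G)$. So on the model, (4) equals a functional of width at most $w_{\rm do}(\mathcal G)$.

If $s>w_{\rm do}(\mathcal G)/4$, Theorem 1 gives a uniformly linear estimator whose influence function is continuous in $p$. Since $w\le w_{\rm do}(\mathcal G)$, Theorem 2(a) makes it efficient. ∎

## S5 Proofs of the Lower Bounds

Fix $P_0\in\mathcal P_{\mathcal G}$ with a smooth density. Its kernels $q_R$ and coordinates $\theta^0$ are smooth. The spaces $T(R)$ are taken at $P_0$.

### S5.1 Oscillating submodels

Let $K_1,K_2$ be disjoint blocks. Let $O$ be the set of continuous vertices in $\mathrm{fa}(K_1)\cap\mathrm{fa}(K_2)$, and assume $e:=d(O)\ge4s$. Let $\alpha_i$ be a smooth function of $x_{\mathrm{fa}(K_i)\setminus O}$ with $E_u\alpha_i=0$ for all $u\in\mathrm{st}(K_i)\setminus O$.

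Divide $[0,1]^e$ into cubes of side $\ell=1/\lceil n^{1/e}\rceil$, indexed by $\nu$, with centres $x_\nu$. Take a smooth $b$, compactly supported in $(0,1)$, with $\int b^2=1$ and vanishing moments of all orders below $3e$. A normalized derivative of order $3e$ of a bump function will do. Let $b_\nu(x_O)$ be the tensor product of $e$ copies of $b$, with its argument rescaled to the cube $\nu$.

A *wave* is a function $\zeta=\sum_\nu\sigma_\nu b_\nu$ whose coefficients are bounded uniformly in $n$. For smooth $\alpha$ and $u\in O$, Taylor's theorem gives
$$E_u(\alpha\zeta)=O(\ell^{3e})=O(n^{-3}).$$
Hence an elementary operator sends $\alpha\zeta$ to $\tilde\alpha\zeta+O(n^{-3})$ in sup norm, where $\tilde\alpha$ is smooth and depends on neither $n$ nor $\zeta$.

For every wave, $\alpha_i\zeta\in Z_{K_i}$. By Lemmas 5(a) and 6, there is a unique direction $\dot\theta^i[\zeta]$, supported on subsets of $K_i$, with $J_{K_i}\dot\theta^i[\zeta]=\alpha_i\zeta$. Its components are elementary images of $\alpha_i\zeta$. By (8) and Lemma 5(a), they vanish unless $\mathrm{st}(K_i)\subseteq S$. So no monomial in (★) contains two of them.

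Put
$$p[\zeta_1,\zeta_2]=q_V\big(\theta^0+\dot\theta^1[\zeta_1]+\dot\theta^2[\zeta_2]\big).$$
For waves of small amplitude this density lies in $\mathcal P_{\mathcal G}$, and its kernel on $K_i$ is exactly $q_{K_i}+\alpha_i\zeta_i$. Moreover,
$$p[\zeta_1,\zeta_2]=p_0+U_1[\zeta_1]+U_2[\zeta_2]+U[\zeta_1,\zeta_2],$$
with $U_i$ linear and $U$ bilinear. For fixed smooth functions $\beta_1,\beta_2,\beta$,
$$U_i[\zeta_i]=\beta_i\zeta_i+O(n^{-3}),\qquad U[\zeta_1,\zeta_2]=\beta\zeta_1\zeta_2+O(n^{-3}).\tag{11}$$

The next lemma uses cellwise random signs, in the manner of Birgé and Massart (1995) and Robins et al. (2009).

**Lemma 7.** *Let $\gamma(x)$ and $\rho(x_O)$ be smooth, with $\int\gamma\rho\ne0$. Suppose that, uniformly over waves with coefficients $\pm1$ and over small $\varepsilon$,*
$$\psi(p[\varepsilon\zeta_1,\varepsilon\zeta_2])=\psi(P_0)+\varepsilon^2\int\gamma\,\zeta_1\zeta_2+O(n^{-3}).$$
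*Then for every $\delta>0$, (3) holds with some $c$ and $\mathcal N_n$ as in Theorem 2(b). If $e>4s$, then $c$ need not depend on $\delta$.*

*Proof.* Put $\varepsilon=\kappa\ell^s$. Let $\mathcal N_n$ consist of the densities $p_\sigma=p[\varepsilon\zeta_1,\varepsilon\zeta_2]$, where $\zeta_i$ has signs $\sigma_{i\nu}$. We have $\|\varepsilon\zeta_i\|_s\le C\kappa$, and elementary operators and products are bounded in Hölder norm. So $\|p_\sigma-p_0\|_s\le\delta$ for a small enough constant $\kappa$. Also $\|p_\sigma-p_0\|_\infty=O(\varepsilon)\to0$.

*The priors.* Under the prior $\pi_\tau$, the pairs $(\sigma_{1\nu},\sigma_{2\nu})$ are independent across cubes, with probabilities
$$\tfrac14\big(1+\lambda_\nu\sigma_{1\nu}\sigma_{2\nu}\big),\qquad\lambda_\nu=\frac{\tau\rho(x_\nu)}{\sqrt n\,\varepsilon^2}.$$
Here $\sqrt n\,\varepsilon^2\asymp\kappa^2n^{1/2-2s/e}$. The prior is therefore well defined for small fixed $\tau>0$. If $e>4s$, it is well defined for every fixed $\tau$ once $n$ is large.

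Under $\pi_\tau$, the parameter has mean $\psi(P_0)+n^{-1/2}\{\tau\int\gamma\rho+o(1)\}$. Its standard deviation is $O(\varepsilon^2n^{-1/2})+O(n^{-3})=o(n^{-1/2})$.

It remains to show that, for small $\tau$, the $n$-sample mixtures under $\pi_0$ and $\pi_\tau$ are eventually within $1/5$ in total variation. The two-hypothesis testing bound then gives (3) with $c=\tau|\int\gamma\rho|/3$.

*Reduction to independent cubes.* Drop the $O(n^{-3})$ terms of (11) from $p_\sigma$. The mass that the resulting function gives to the event $\{x_O\in\nu\}$ depends only on the signs of cube $\nu$. The total mass is $1+O(n^{-3})$ for every $\sigma$, so changing those signs changes this mass by $O(n^{-3})$. Its average over the four sign pairs is $P_0(X_O\in\nu)\asymp1/n$.

Rescale on each cube so that the mass is exactly $P_0(X_O\in\nu)$, and call the result $\tilde p_\sigma$. Then $\|\tilde p_\sigma-p_\sigma\|_\infty=O(n^{-2})$. Replacing $p_\sigma$ by $\tilde p_\sigma$ changes the mixtures by $o(1)$ in total variation. The cube labels of the observations now have the same law under both priors. Given the labels, different cubes are independent.

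*The divergence.* On cube $\nu$,
$$\tilde p_\sigma/p_0=1+\varepsilon a_1\sigma_{1\nu}+\varepsilon a_2\sigma_{2\nu}+O(\varepsilon^2),$$
where $a_1,a_2$ are bounded and do not depend on the signs.

Suppose the cube holds $N$ observations. Relative to $P_0$, their two mixture likelihoods differ by $\lambda_\nu$ times the average over the four sign pairs of
$$\sigma_{1\nu}\sigma_{2\nu}\prod_{i\le N}(\tilde p_\sigma/p_0)(X_i).$$
The constant and first-order terms of the product contribute zero to this average. The difference is therefore at most $C^N|\lambda_\nu|\varepsilon^2$. The likelihood under $\pi_0$ is at least $2^{-N}$ for large $n$.

The $\chi^2$ divergence on this cube is thus at most $C^N\tau^2/n$, for a larger constant $C$ that does not depend on $\kappa\le1$. The count $N$ is binomial with bounded mean, so $\mathbb E\,C^N=O(1)$. There are $O(n)$ cubes, so the Kullback–Leibler divergence between the mixtures is $O(\tau^2)$. Pinsker's inequality completes the proof. ∎

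### S5.2 Proof of Theorem 2(b) and of necessity in Theorem 2(c)

Since $0<s\le w/4$, we have $w\ge1$. Take $R_*,K_1,K_2$ from Lemma 2 and put $R=K_1\cup K_2$. Then $e\ge w\ge4s$.

**Step 1: a product outside $T(R)$.** The set $R$ is reachable and not free. By Lemma 6, $Z_R\not\subseteq T(R)$. Since $T(R)$ is closed, some smooth product $z=\prod_{v\in\mathrm{fa}(R)}z_v(x_v)$, with $E_uz_u=0$ for all $u\in\mathrm{st}(R)$, lies outside $T(R)$.

We factor it as $z=\rho\,\alpha_1\alpha_2$.

- Give $z_v$ to $\rho$ if $v\in O$.
- Give $z_v$ to $\alpha_i$ if $v$ belongs to $\mathrm{fa}(K_i)$ only.
- For a finite vertex in both families, write $z_v=a_v\cdot(z_v/a_v)$, where $a_v$ has mean zero and never vanishes. Give $a_v$ to $\alpha_1$ if $v\in K_1$, and to $\alpha_2$ otherwise. Give $z_v/a_v$ to the other function.

A sterile vertex of $K_i$ outside the other family is sterile in $R$. So $\alpha_1,\alpha_2$ meet the conditions of Appendix S5.1.

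**Step 2: $z\,q_{R_*\setminus R}\notin T(R_*)$.** Suppose it equals $J_{R_*}\dot\theta$. Let $v$ be the last vertex of $R$, and let $R'$ consist of the vertices of $R_*$ up to and including $v$. Integrating out the later vertices of $R_*$ gives $z\,q_{R'\setminus R}=J_{R'}\dot\theta$.

The operator $E_v$ annihilates the left side. By (8) and Lemma 5(a), $\dot\theta_S=0$ for all $S\subseteq R'\setminus v$, and in particular for all $S\subseteq R'\setminus R$. Then (8) gives $z=J_R\dot\theta$, contrary to Step 1.

**Step 3: $\rho\beta\notin T(V)$.** By Lemmas 2 and 4, the kernel on $R_*$ has a formula $Q$ of width at most $w-1$. For small $a_1,a_2$,
$$Q(p[a_1\zeta_1,a_2\zeta_2])=(q_{K_1}+a_1\alpha_1\zeta_1)(q_{K_2}+a_2\alpha_2\zeta_2)\,q_{R_*\setminus R}.$$
Taking the mixed derivative at zero gives
$$Q'(p_0)[U]+Q''(p_0)[U_1,U_2]=\alpha_1\alpha_2\,\zeta_1\zeta_2\,q_{R_*\setminus R}.\tag{12}$$

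Choose $\zeta_1=\sum_\nu\rho(x_\nu)b_\nu$ and $\zeta_2=\sum_\nu b_\nu$. Then $\zeta_1\zeta_2\to\rho$ weakly in $L^2(\mu)$ as $n\to\infty$.

Integrate (12) against a smooth function. The second-derivative term becomes a sum of terms (5) with $d(I_1\cap I_2)\le w-1<e$. In each of them, $I_1$ selects a copy of some vertex of $O$ that $I_2$ does not select. Integrating over that copy first shows, by (11), that the term is $O(n^{-3})$. In the limit,
$$Q'(p_0)[\rho\beta]=z\,q_{R_*\setminus R}.$$
Since $Q'(p_0)$ maps $T(V)$ into $T(R_*)$, Step 2 gives $\rho\beta\notin T(V)$.

**Step 4: the parameter.** By (10), some $F\in\mathcal C$ has $F'(p_0)[\rho\beta]\neq0$. Let $f=g^F_{p_0}$, which is smooth, and let $\psi(P)=\mathbb E_Pf$. The centred version of $f$ lies in $\Lambda_{P_0}^\perp$, so the efficiency bound at $P_0$ is zero.

By (11), the hypothesis of Lemma 7 holds with $\gamma=f\beta$, and $\int\gamma\rho=F'(p_0)[\rho\beta]\ne0$. This proves part (b).

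For part (c), take $P_0$ uniform and $\delta$ so small that $\mathcal N_n\subseteq\mathcal P_{\mathcal G}(s,B)$. At any $P$ in this class, $f-\mathbb E_Pf-\chi_P^F$ is an influence function of $\psi$. It tends to zero as $p\to p_0$ in sup norm, so the variance of $\varphi^{\rm eff}_P$ tends to zero as well. An efficient estimator would therefore have error $o_P(n^{-1/2})$ uniformly on $\mathcal N_n$. This contradicts (3). ∎

### S5.3 Necessity in Theorem 3

Suppose $s\le w_{\rm do}(\mathcal G)/4$. Let $K_1,K_2$ be intrinsic sets that attain $w_{\rm do}(\mathcal G)$. They are disjoint blocks, and they are the districts of their union. Choose $\alpha_1,\alpha_2$ as in Appendix S5.1, with $\alpha_1\alpha_2\not\equiv0$.

Writing $q^P$ for the kernels of $P$, define
$$\psi(P)=\int\alpha_1\alpha_2\,\big(q^P_{K_1}-q_{K_1}\big)\big(q^P_{K_2}-q_{K_2}\big).$$
Expanding the product writes $\psi$ as a sum of identified effects, with $R=K_1\cup K_2$, $K_1$, $K_2$ and $\emptyset$. Lemma 7 applies with $\gamma=(\alpha_1\alpha_2)^2$ and $\rho=1$, and gives (3).

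Replacing $q^P_{K_i}$ by its formula yields a functional whose gradient is continuous in $p$ and vanishes at $p_0$. So the efficiency bound is zero at $P_0$ and tends to zero uniformly on $\mathcal N_n$.

Now take $P_0$ uniform and $\delta$ small. As in Step 4, $\psi$ has no efficient estimator. A sum of efficient estimators is efficient, so at least one of the identified effects in the expansion has none. ∎
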